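\documentclass[10pt,aps,prx,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{All-or-nothing learning by an arbitrarily deep student machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a neural network keep its ability to generalize when its depth is sent to infinity with the data held fixed? We answer this question for a fully connected network of sign perceptrons of width $N$ and depth $L$ acting on $D$ input bits. The student is drawn uniformly from the machines that reproduce $M$ examples labeled by a narrow teacher. For $D^{6}\le N\le\exp(D^{o(1)})$ and every depth $L\ge N\ln^{3}N$, however large, we prove that the generalization error drops from $1/2$ to $0$ at
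\[
M_c=\theta N\log_2 D ,
\]
where $\theta\approx0.611$ is the positive root of $(\theta+\frac12)\ln(1+2\theta)=\theta\ln(\pi e/2)$. The threshold depends neither on the depth nor on the teacher: a single input bit, a parity and any other odd function with a small circuit are learned at the same point. We also find where the learned information is stored. Above the threshold it is spread evenly over the first $\xi\approx2.89\ln D$ layers, and all the other layers together hold a vanishing fraction of it. The transition is a nucleation phenomenon. A deep chaotic network can correlate with a prescribed function essentially only by making many inputs coalesce, and we compute the entropic cost of that event to leading order. No replica ansatz is used.
\end{abstract}
\maketitle

\section{Introduction}

A deep neural network (DNN) can have far more weights than training examples and still predict well. Depth gives this puzzle its sharpest form. If layers are added while the data are kept fixed, the number of weights diverges and bounds based on counting parameters become empty. For the sign activation there is a second difficulty: a typical network is chaotic, and it amplifies any small difference between two inputs \cite{poole,jsz}. When the width is sent to infinity before the depth, such a network computes a structureless random function \cite{mozeika}, and kernel predictors in the chaotic phase lose their signal \cite{xiao}. One would guess that an infinitely deep student learns nothing.

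Yoshino \cite{yoshino2023} proposed the opposite. Following Gardner \cite{gardner} and his own earlier work \cite{yoshino2020}, he studied the ensemble of deep sign networks that fit the data of a teacher. From a replica calculation for diluted networks and from simulations of small ones, he argued that generalization survives as $L\to\infty$, that it improves when the width $N$ or the hidden dimension $D$ of the data is reduced, and that learning is concentrated near the boundaries of the network while the center stays liquid. He left open the analysis, beyond perturbation theory, of a student that is wider than its teacher. This is the over-parametrized case in the usual sense. It is not Bayes optimal, so the Nishimori identities are not available.

Several neighboring problems are understood. Replica formulas describe Bayes-optimal learning at fixed depth \cite{cui,barbier}. Bayesian inference at large depth has been analyzed for linear networks \cite{hz} and for shaped, weakly nonlinear ones \cite{hj}, and large deviations of the layer kernels have been used to describe feature learning in wide networks \cite{yang,ptz}. Closest to our setting, Buzaglo et al.\ \cite{buzaglo} showed that a random interpolating network with quantized weights generalizes when a narrow teacher exists, with a sample bound that grows with the depth of the student. Their approach has been extended to noisy labels \cite{harel} and to deep networks with continuous weights \cite{madhow}. These works give sufficient sample sizes and do not locate a transition. For matrix factorization, Alexander et al.\ \cite{alexander} showed that width harms random interpolators and that, for the linear activation, depth helps them. We know of no earlier sharp threshold for a fully nonlinear student of unbounded depth.

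Here we obtain such a threshold, together with the spatial profile of learning, for the globally coupled sign network with a narrow teacher. The mechanism is invisible at infinite width. At finite width two inputs can acquire exactly the same hidden representation, and no later layer can separate them. A student that merges the inputs of each class in its early layers is therefore immune to the chaos of all the remaining layers. Such students are exponentially rare, but their volume does not shrink with $L$ or $M$. The volume of the students that only memorize is halved by each new example. The transition occurs where the two volumes cross.

Section~\ref{sec-summary} lists the results and Sec.~\ref{sec-model} defines the model. In Sec.~\ref{sec-theory} we state three large deviation estimates and derive the learning curve and the spatial profile from them. We conclude in Sec.~\ref{sec-conclusions}. The three estimates are proved in the appendices.

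\section{Summary of results}
\label{sec-summary}

The following statements hold for a deep student and a narrow teacher, in the limit specified in Sec.~\ref{sec-limit}.
\begin{itemize}
\item The learning curve is a step (Theorem~\ref{thm-curve}). A typical student has error $1/2-o(1)$ below $M_c=\theta N\log_2D$ and error $o(1)$ above it. No upper bound on the depth is needed.
\item Gardner's volume satisfies $-\log_2V_M\simeq\min(M,M_c)$, so the transition is of first order. At this order the teacher plays no role, because every narrow teacher occupies the same fraction $D^{-(\theta+o(1))N}$ of the weight space.
\item Learning is spatially heterogeneous, with an explicit profile (Theorem~\ref{thm-profile}). Above the threshold the first $l$ layers hold a fraction $\min(l/\xi,1)$ of the learned information, where $\xi\approx2.89\ln D$. Below the threshold the input side is not affected by training at all.
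\item Reducing $N$ or $D$ lowers the threshold, as the simulations of Ref.~\cite{yoshino2023} suggested. The dependence is linear in $N$ and only logarithmic in $D$.
\end{itemize}

\section{Model}
\label{sec-model}

\subsection{Multi-layer perceptron network}

An input $x\in\{\pm1\}^D$ is propagated according to
\begin{equation}
S_0(x)=x,\qquad S_l(x)=\sgn\big(J_lS_{l-1}(x)\big)\in\{\pm1\}^N,\qquad f_J(x)=S_{L,1}(x).
\end{equation}
Here $J_1$ is an $N\times D$ matrix and $J_2,J_3,\dots$ are $N\times N$. Under the reference measure $P$ all weights are independent standard Gaussians. Only the direction of each row matters, so this is equivalent to the uniform measure on spherical weights. We define $J_l$ for all $l\ge1$, although $f_J$ uses only the first $L$ layers, and we write $J_{\le l}=(J_1,\dots,J_l)$.

This is the network of Ref.~\cite{yoshino2023} with global coupling and a one-bit label. In the hidden manifold model \cite{goldt} as used there, the student receives $N/D$ copies of each input bit. Adding up the Gaussian weights attached to the copies gives our $J_1$, up to scale.

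Let $v_l(x)=S_l(x)/|S_l(x)|$. For inputs $x^1,\dots,x^n$ let $G_l$ be the matrix of overlaps $v_l(x^\mu)\cdot v_l(x^\nu)$. Given $J_{\le l}$, the $N$ vectors $(S_{l+1,i}(x^\mu))_{\mu\le n}$ are independent copies of $\sgn h$, with $h\sim\cN(0,G_l)$. For $h\sim\cN(0,G)$ with $G_{\mu\mu}=1$ one has
\begin{equation}
\Ex[\sgn h_\mu\sgn h_\nu]=\frac2\pi\arcsin G_{\mu\nu},\qquad
\Ex[h_\mu\sgn h_\nu]=\sqrt{\frac2\pi}\,G_{\mu\nu}.
\label{eq-arcsin}
\end{equation}
We shall use $|\arcsin q-q|\le|q|^3$ for $|q|\le1$, and $\frac2\pi|\arcsin q|\le\frac23|q|$ for $|q|\le\frac12$.

\subsection{The limit}
\label{sec-limit}

Throughout the paper
\begin{equation}
D\to\infty,\qquad N\ge D,\qquad \ln\ln N=o(\ln D).
\label{eq-limit}
\end{equation}
We abbreviate
\begin{equation}
\omega=\ln N,\qquad E=N\ln D,\qquad L_0=\lceil N\omega^3\rceil,\qquad L_1=\lceil e^{\omega^2}\rceil .
\end{equation}
Every fixed power of $\omega$ is $D^{o(1)}$, and $N\ll E\le N\omega$. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are claimed for $D$ large enough, and all error terms are uniform in $L$ and in the teacher.

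\subsection{Teacher-student setting}

The teacher is a function $f_*:\{\pm1\}^D\to\{\pm1\}$. The training data are $M$ independent uniform inputs with their labels. With $\langle f,g\rangle=2^{-D}\sum_xf(x)g(x)$, the generalization error of a student is
\begin{equation}
\epsilon(J)=\tfrac12\big(1-\langle f_J,f_*\rangle\big).
\end{equation}

We call the teacher \emph{narrow} if it is odd, it is computed by a network of $L_*$ layers with at most $K$ perceptrons each, and
\begin{equation}
N\ge D^6,\qquad D\le K\le N^{1/5},\qquad KL_*\le\sqrt N .
\label{eq-narrow}
\end{equation}
Its weights and biases are arbitrary. For $N\ge D^6$ this covers each output of a teacher of width $D$ as in Ref.~\cite{yoshino2023}, up to depth $\sqrt N/D$. It also covers the parity of any odd number of bits, and any odd function with a Boolean circuit of at most $N^{1/5}-D$ AND, OR and NOT gates.

\subsection{Gardner's volume}

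The normalized Gardner volume and the ensemble of students are
\begin{equation}
V_M=P\big(f_J=f_*\text{ on the training inputs}\big),\qquad
P_M=P\big(\,\cdot\mid f_J=f_*\text{ on the training inputs}\big).
\end{equation}
A \emph{typical student} is a sample from $P_M$. We measure what the first $l$ layers have learned by the relative entropy
\begin{equation}
I(l)=\KL\big(\text{law of $J_{\le l}$ under $P_M$}\,\big\|\,\text{law of $J_{\le l}$ under $P$}\big).
\end{equation}
It increases from $I(0)=0$ to $I(L)=-\ln V_M$. Unlike the simple overlaps between machines, it does not vanish because of the gauge and permutation symmetries of the hidden units.

\subsection{Symmetry and merging}

The student has no biases, so $S_l(-x)=-S_l(x)$. This is why the teacher is taken to be odd. Nothing is lost, since any function on the half cube
\[
\cX=\{x:x_1=1\}
\]
has an odd extension.

Two inputs are \emph{merged} at layer $l$ if $S_l(x)=\pm S_l(x')$. They are then merged at every later layer. Let $\kappa(J)$ be the probability that two independent uniform inputs are merged at layer $L_1$. We say that the network \emph{condenses} if the event
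\begin{equation}
\cC=\{\kappa(J)\ge e^{-\omega^4}\}
\end{equation}
occurs. The corresponding probability at the input layer is $2^{1-D}$, which is far smaller.

\section{Large deviation theory}
\label{sec-theory}

\subsection{Formalism}

\subsubsection{The exponent}

Define
\begin{equation}
\psi(p)=\Big(p+\frac12\Big)\ln(1+2p)-p\ln\frac{\pi e}2 .
\end{equation}
This function is strictly convex, with $\psi(0)=0$, $\psi'(0)<0$ and $\psi(\infty)=\infty$. Let $\theta\approx0.611$ be its positive root, and put
\begin{equation}
t=1+2\theta,\qquad \xi=\frac{\ln D}{\ln(2t/\pi)}\approx2.89\ln D,\qquad M_c=\frac{\theta E}{\ln2}=\theta N\log_2D .
\end{equation}
Direct computation gives
\begin{equation}
\psi'(\theta)=\ln\frac{2t}\pi,\qquad \frac{t-1-\ln t}2=\theta\ln\frac{2t}\pi .
\label{eq-identities}
\end{equation}

The following heuristic explains these constants. A single input bit carries a fraction $\lambda=1/D$ of the variance of the input. A layer multiplies such a small fraction by $\frac2\pi\chi_N^2/N$, so $\lambda$ typically decays. To merge the inputs, $\lambda$ must instead grow to order one. The cost of driving a random walk against its drift is given by its Cram\'er exponent. Here the walk is $\ln\lambda$, and $\Ex(\frac2\pi\chi_N^2/N)^{pN}\approx e^{N\psi(p)}$. The cost is therefore $\theta N\ln D$, and the cheapest path takes $\xi$ layers. The three propositions below show that this cost cannot be avoided and that no other cost of the same order arises.

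\subsubsection{Volume of the machines that generalize}

\begin{proposition}[Condensation is necessary, and rare]
\label{prop-upper}
(a) If $l\ge0$ and $l+L_0\le\min(L,L_1)$, then for every $g:\{\pm1\}^D\to\{\pm1\}$,
\begin{equation}
P\big(|\langle f_J,g\rangle|>N^{-2}\mid J_{\le l}\big)\le e^{2N/\omega}P(\cC\mid J_{\le l})+e^{-cN\omega^2}.
\label{eq-reduction}
\end{equation}
(b) $P(\cC)\le e^{-\theta E+o(E)}$.
\end{proposition}

Parts (a) and (b) are proved in Appendices~\ref{app-memory} and~\ref{app-cost}. With $l=0$ they give, for every $L\ge L_0$ and every $g$,
\begin{equation}
P\big(|\langle f_J,g\rangle|>N^{-2}\big)\le e^{-\theta E+o(E)}.
\label{eq-upper}
\end{equation}

\begin{proposition}[Condensation is the only cost]
\label{prop-lower}
If the teacher is narrow and $L\ge L_*+3\ln D$, then
\begin{equation}
P(f_J=f_*)\ge e^{-\theta E-o(E)}.
\end{equation}
\end{proposition}

This is proved in Appendix~\ref{app-construction}. At exponential order, a deep network is thus as likely to compute the teacher exactly as to have correlation $N^{-2}$ with it.

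The last estimate, proved in Appendix~\ref{app-path}, says where the cost is paid. Let $\cG=\{\langle f_J,f_*\rangle\ge\frac12\}$.

\begin{proposition}[The optimal path]
\label{prop-path}
Let $N\ge D^6$ and $L\ge L_0$. Fix $\tau\in(0,1)$ and a small $\varepsilon>0$, and let $l=\lfloor\tau\xi\rfloor$. There are $c>0$ and an event $\cA$ determined by $J_{\le l}$ such that
\begin{equation}
P(\cA)\le e^{-\theta(\tau-4\varepsilon)E},\qquad
P(\cG\mid J_{\le l})\le e^{-\theta(1-\tau-4\varepsilon)E}\ \text{ on }\cA,\qquad
P(\cG\setminus\cA)\le e^{-(\theta+c)E}.
\end{equation}
\end{proposition}

\subsection{Analysis}

\subsubsection{Generalization errors}

Probabilities in the next theorem refer to the training data and to a typical student.

\begin{theorem}[Learning curve]
\label{thm-curve}
Assume \eq{eq-limit}, let $L\ge L_0$ be arbitrary, and fix $\delta>0$.

(a) If $M\le(1-\delta)M_c$, then for every teacher $2^MV_M\to1$ in probability, and $|\epsilon-\frac12|\le N^{-2}$ with probability tending to one.

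(b) If $M\ge(1+\delta)M_c$ and the teacher is narrow, then $-\log_2V_M/M_c\to1$ and $(M/M_c)\,\epsilon\to0$ in probability.
\end{theorem}

\begin{proof}
(a) We use a truncated second moment, as is customary for all-or-nothing transitions \cite{nwz}. For later use we condition on $l$ layers, where $l+L_0\le\min(L,L_1)$. Let $\rho=\langle f_J,f_*\rangle$. Write the probability of fitting the data given $J_{\le l}$ as $W_l+W_l'$, where $W_l$ is the contribution of $|\rho|\le N^{-2}$. Below, $\Ex$ averages over both data and weights.

A fixed student fits the data with probability $((1+\rho)/2)^M$. Since $M\le N\omega$ and $2^M\le e^{(1-\delta)\theta E}$, \eq{eq-upper} gives
\[
2^M\Ex W_l\to1,\qquad 2^M\Ex W_l'\le2^Me^{-\theta E+o(E)}\to0 .
\]
Now take two networks $J,J'$ that share their first $l$ layers and are otherwise independent. Let $\rho,\rho'$ be their correlations with the teacher, and $q=\langle f_J,f_{J'}\rangle$. Both are correct on a random input with probability $(1+\rho+\rho'+q)/4$. Proposition~\ref{prop-upper}, applied conditionally on $J'$ with $g=f_{J'}$, gives $P(|q|>N^{-2})\le e^{-\theta E+o(E)}$. Hence
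\[
4^M\Ex W_l^2\le(1+3N^{-2})^M+2^M(1+N^{-2})^Me^{-\theta E+o(E)}=1+o(1).
\]
It follows that
\begin{equation}
\Ex\big|2^MW_l-1\big|+2^M\Ex W_l'\to0 .
\label{eq-L1}
\end{equation}
For $l=0$ we have $V_M=W_0+W_0'$ and $P_M(|\rho|>N^{-2})=W_0'/V_M$. This proves (a).

(b) Proposition~\ref{prop-lower} gives $V_M\ge e^{-\theta E-o(E)}$ for every training set. Splitting again at $|\rho|=N^{-2}$, we find for every $\epsilon_0\ge0$
\begin{equation}
\Ex\big[V_M\,P_M(\epsilon\ge\epsilon_0)\big]\le\Big(\frac{1+N^{-2}}2\Big)^M+e^{-\theta E+o(E)}e^{-\epsilon_0M}.
\label{eq-first-moment}
\end{equation}
The first term is at most $e^{-(1+\delta/2)\theta E}$. Taking $\epsilon_0=0$ and using Markov's inequality gives the claim on $V_M$. Next take $\epsilon_0=\delta'M_c/M$ with any fixed $\delta'>0$, and divide by the lower bound on $V_M$. This gives $\Ex P_M(\epsilon\ge\epsilon_0)\to0$.
\end{proof}

\subsubsection{Spatial profile}

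\begin{theorem}[Where the student learns]
\label{thm-profile}
(a) Under the assumptions of Theorem~\ref{thm-curve}(a), let $l=\min(L,L_1)-L_0$. The total variation distance between the laws of $J_{\le l}$ under $P_M$ and under $P$ tends to zero in probability.

(b) Under the assumptions of Theorem~\ref{thm-curve}(b),
\begin{equation}
\max_{0\le l\le L}\left|\frac{I(l)}{\theta N\ln D}-\min\Big(\frac l\xi,1\Big)\right|\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

\begin{proof}
(a) The density of the first law with respect to the second is $(W_l+W_l')/V_M$. Apply \eq{eq-L1} and $2^MV_M\to1$.

(b) For probability measures $Q,Q'$ and an event $\cA$, data processing gives
\begin{equation}
\KL(Q\|Q')\ge Q(\cA)\ln\frac1{Q'(\cA)}-\ln2 .
\label{eq-entropy}
\end{equation}
Take $\tau,\varepsilon,l,\cA$ as in Proposition~\ref{prop-path}. Theorem~\ref{thm-curve} gives $P_M(\cG)\to1$, and $P_M(\cG\setminus\cA)\le P(\cG\setminus\cA)/V_M\to0$. Thus $P_M(\cG\cap\cA)\to1$ in probability.

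Applying \eq{eq-entropy} to $\cA$ gives $I(l)\ge(\tau-4\varepsilon-o(1))\theta E$. By the chain rule, $I(L)-I(l)$ is the $P_M$-average of the relative entropy between the conditional laws given $J_{\le l}$. Applying \eq{eq-entropy} to $\cG$, for each $J_{\le l}$ in $\cA$, gives $I(L)-I(l)\ge(1-\tau-4\varepsilon-o(1))\theta E$. We also know that $I(L)=(1+o(1))\theta E$. Since $\varepsilon$ is arbitrary, $I(\lfloor\tau\xi\rfloor)/\theta E\to\tau$ for each $\tau\in(0,1)$. Monotonicity of $I$ makes the convergence uniform in $l$.
\end{proof}

\subsection{Finite depth $L$, width $N$ and dimension $D$ effects}

\subsubsection{Moderate and infinite depth}

Proposition~\ref{prop-lower} needs only $L\ge L_*+3\ln D$. In this whole range the standard Occam argument, used for random interpolators in Ref.~\cite{buzaglo}, gives $\Ex P_M(\epsilon\ge\epsilon_0)\le(1-\epsilon_0)^M/P(f_J=f_*)$. Hence, for $M\ge M_c$,
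\[
\epsilon\le1-2^{-M_c/M}+o(1)
\]
with probability tending to one. The student thus beats random guessing above the threshold at all these depths.

At the other extreme, Theorem~\ref{thm-curve} is uniform in $L$, so we may send $L\to\infty$ before $N$ and $D$. A student with unboundedly many weights then learns from $O(N\ln D)$ examples. If $N\to\infty$ is taken first, no fixed number of examples suffices \cite{mozeika}. The two limits do not commute.

\subsubsection{Width and hidden dimension}

The two parameters enter $M_c$ for different reasons. The factor $N$ appears because all the perceptrons of a layer must be biased together. The factor $\ln D$ counts the layers over which this must be done. The teacher drops out because, once almost all perceptrons are frozen, it is cheap to keep them frozen and to compute with the few that remain (Appendix~\ref{app-construction}). A wide network in this state behaves as a narrow one.

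\subsubsection{Discussion}

Our results concern equilibrium. A polynomial-time algorithm that samples $P_M$ above the threshold would learn every polynomial-size circuit from random examples. This is impossible if pseudorandom functions exist \cite{ggm}. Under that assumption, the fast equilibration of greedy Monte Carlo seen for small networks in Ref.~\cite{yoshino2023} cannot hold for all narrow teachers at large sizes.

Our error terms decay only like a power of $\ln\ln N/\ln D$, so we make no quantitative claim at the sizes that can be simulated. Nor do we address the replica formula of Ref.~\cite{yoshino2023}, which concerns a diluted student with a teacher of the same width and depth.

\section{Conclusions}
\label{sec-conclusions}

We have determined the learning curve and the spatial profile of a fully connected student of unbounded depth trained by a narrow teacher. Generalization survives the deep limit, as proposed in Ref.~\cite{yoshino2023}, and it sets in through a first-order transition. In the first-order transition of the binary perceptron \cite{gyorgyi}, the threshold is set by the number of unknown weights of the teacher. Here it is set by the cost of suppressing the chaos of the student, and it is the same for all narrow teachers.

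Several questions remain. We do not expect the exponent in $N\ge D^6$ to be optimal. For $N$ close to $D$, Theorem~\ref{thm-curve}(a) still holds, but the threshold may be higher and may depend on the teacher. We expect the step to be sharp already at depths polylogarithmic in $N$, which our proof does not give. It would also be interesting to treat noisy labels and outputs of many bits.

\appendix

\section{Standard inequalities}

Besides the Hoeffding, Chernoff and Efron--Stein inequalities, we use the following published results.
\begin{itemize}
\item \emph{Gaussian H\"older inequality} (Ref.~\cite{cdp}, Theorem 1). Let $(h_1,\dots,h_j)$ be a centered Gaussian vector, split into blocks, with covariance $G$ and diagonal blocks $G_{11},\dots,G_{jj}$. If $G\preceq\Lambda\operatorname{diag}(G_{11},\dots,G_{jj})$, then for nonnegative functions $F_e$,
\begin{equation}
\Ex\prod_eF_e(h_e)\le\prod_e\big(\Ex F_e(h_e)^\Lambda\big)^{1/\Lambda}.
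\label{eq-holder}
\end{equation}
\item \emph{Matrix Chernoff bound} \cite{tropp}. Let $X_i$ be independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(\sum_i\Ex X_i)$. For $\delta\in(0,1)$, the probability that $\lambda_{\min}(\sum_iX_i)\le(1-\delta)\mu$ is at most $ne^{-\delta^2\mu/2R}$.
\item \emph{Norms of random matrices} \cite{vershynin}. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$, and a matrix of independent uniform signs has norm at most $C(\sqrt a+\sqrt b+u)$, each with probability at least $1-2e^{-u^2/2}$.
\item \emph{Integer weights} \cite{muroga}. Every threshold function on $\{\pm1\}^K$ can be written as $\sgn(w\cdot z+b)$ with integers $|w_j|,|b|\le e^{CK\ln K}$ and with $|w\cdot z+b|\ge1$ for all $z$.
\end{itemize}

\section{Loss of memory in the absence of condensation}
\label{app-memory}

We prove Proposition~\ref{prop-upper}(a). The Markov chain of the overlap of two patterns was studied in Refs.~\cite{das,jsz}, and approximate independence of the outputs on up to about $N^{1/4}$ inputs was shown in Ref.~\cite{das}. We need almost $N$ inputs, and an error much smaller than $e^{-E}$.

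\subsection{Patterns that are not merged become orthogonal}

In the next two lemmas $s^1,\dots,s^n\in\{\pm1\}^N$ are any $n\le N/\omega^2$ vectors, no two of them equal up to sign. They are propagated through random layers, which we number from the starting point. Put $\varepsilon_N=\omega^{-1/5}$.

\begin{lemma}
\label{lem-separate}
There is $T_1=O(\omega)$ such that, with probability $1-o(1)$, $\lambda_{\min}(G_l)\ge1-\varepsilon_N$ for all $T_1\le l\le\omega^2$.
\end{lemma}

\begin{proof}
Consider a pair with overlap $q$. We may assume $q\ge0$. Put $d=(1-q)/2\ge1/N$. The number of disagreements in the next layer is binomial with parameters $N$ and $d_+=\frac2\pi\arcsin\sqrt d$.

If $q\ge\frac12$, then $\frac4\pi d\le d_+\le\frac13$ and $Nd_+\ge\frac2\pi\sqrt N$. So the new value of $d$ lies in $[1.2\,d,\frac12]$, except with probability $e^{-c\sqrt N}$. If $q\le\frac12$, the new overlap satisfies $|q'|\le\frac23q+N^{-2/5}$, except with probability $2e^{-N^{1/5}/2}$. By a union bound, with probability $1-o(1)$ all overlaps are at most $4N^{-2/5}$ in modulus from some layer $O(\omega)$ up to layer $\omega^2$.

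For such a matrix $G$, \eq{eq-arcsin} shows that the next overlap matrix has mean $\frac2\pi G+(1-\frac2\pi)I+R$, with $\|R\|\le64nN^{-6/5}\le N^{-1/5}$. Its least eigenvalue exceeds $\frac13$. The next overlap matrix is a sum of $N$ independent positive semidefinite terms of norm $n/N$. The matrix Chernoff bound with $\delta=\omega^{-1/4}$ gives
\[
1-\lambda_{\min}(G_{l+1})\le\tfrac2\pi\big(1-\lambda_{\min}(G_l)\big)+2\omega^{-1/4},
\]
except with probability $Ne^{-\omega^{3/2}/6}$. Iterating this for $\lceil\omega\rceil$ more layers proves the lemma.
\end{proof}

\subsection{One pattern forgets its sign}

\begin{lemma}
\label{lem-forget}
There is $T=O(\omega)$ such that the laws of the $n$ patterns after $T$ layers, started from $(s^1,s^2,\dots,s^n)$ and from $(-s^1,s^2,\dots,s^n)$, are within $o(1)$ in total variation, uniformly in the starting vectors.
\end{lemma}

\begin{proof}
We condition on the other patterns and prove a gradient contraction in the manner of Bakry and \'Emery \cite{be}. Take $T=T_1+\lceil10\omega\rceil$.

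\emph{Conditioning.} Let $\Pi_l$ be the orthogonal projection on the span of patterns $2,\dots,n$ at layer $l$. Generate the weights as $J_l=J_l'\Pi_{l-1}+J_l''(I-\Pi_{l-1})$, with independent Gaussian matrices $J_l',J_l''$. The matrices $H_l=J_l'\Pi_{l-1}$, $l\le T$, determine the trajectories of patterns $2,\dots,n$. Given all of them, the first pattern is a Markov chain with steps
\begin{equation}
s\mapsto\sgn\big(Hs+|(I-\Pi)s|\,z\big),\qquad z\sim\cN(0,I_N),
\label{eq-chain}
\end{equation}
where $H=H_l$ and $\Pi=\Pi_{l-1}$. With probability $1-o(1)$ the following hold at all steps $T_1<l\le T$:
\begin{equation}
\|H\|\le(1+2/\omega)\sqrt N,\qquad \max_j\Pi_{jj}\le2/\omega^2,\qquad |(I-\Pi)s|^2\ge(1-\varepsilon_N)N.
\label{eq-good}
\end{equation}
The first is the Gaussian norm bound. The other two follow from Lemma~\ref{lem-separate}, because $\Pi_{jj}\le n/(N\lambda_{\min})$ and $|(I-\Pi)s|^2\ge N\lambda_{\min}$.

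For $l>T_1$ replace $|(I-\Pi)s|$ in \eq{eq-chain} by
\[
R(s)=\max\big(N-|\Pi s|^2,\,(1-\varepsilon_N)N\big)^{1/2}.
\]
For either starting point, this changes the joint law of all patterns by $o(1)$. From now on fix matrices $H_l$ that satisfy the first two conditions in \eq{eq-good}. Let $\mathsf K$ be the kernel of one modified step. Its output spins are independent, and spin $i$ equals $+1$ with probability $\Phi(a_i(s))$. Here $a(s)=Hs/R(s)$ and $\Phi$ is the standard normal distribution function.

\emph{Effect of one spin flip.} Fix $s$, and let $s^{(j)}$ be $s$ with spin $j$ reversed. Let $A$ be the matrix with columns
\[
a(s^{(j)})-a(s)=-\frac{2s_j}{R(s^{(j)})}He_j+\Big(\frac1{R(s^{(j)})}-\frac1{R(s)}\Big)Hs .
\]
The first terms form a matrix of norm at most $2+o(1)$. Its columns have length $o(1)$, since $|He_j|\le\|H\|\sqrt{\Pi_{jj}}$.

The second terms form a matrix of rank at most one, which vanishes if $|\Pi s|\ge\sqrt{\varepsilon_NN}+2$. Otherwise $|Hs|\le\|H\||\Pi s|=o(N)$. Moreover $|\Pi s^{(j)}|^2-|\Pi s|^2=4\Pi_{jj}-4s_j(\Pi s)_j$, so the vector of brackets has length at most $CN^{-3/2}(\sqrt n+|\Pi s|)=o(1/N)$. Thus, uniformly in $s$,
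\begin{equation}
\|A\|\le2+o(1),\qquad \max_j|Ae_j|=o(1).
\end{equation}

Write $a_i=a_i(s)$ and define
\[
B_{ij}=\frac{\Phi(a_i+A_{ij})-\Phi(a_i)}{\sqrt{\Phi(a_i)\Phi(-a_i)}}
=\frac{\Phi'(a_i)}{\sqrt{\Phi(a_i)\Phi(-a_i)}}A_{ij}+O(A_{ij}^2).
\]
The remainder is uniform in $a_i$, because $\Phi(a)\Phi(-a)\ge ce^{-a^2/2}/(1+|a|)$. Comparing the Gaussian measures of a square and its circumscribed disc gives $(2\Phi(a)-1)^2\le1-e^{-a^2}$. So the coefficient of $A_{ij}$ is at most $\sqrt{2/\pi}$. The norm of the matrix of remainders is bounded by the geometric mean of its largest absolute row sum and column sum, hence by $C\|A\|\max_j|Ae_j|=o(1)$. Therefore $\Delta=B^{\mathsf T}B$ satisfies
\begin{equation}
\|\Delta\|\le\frac8\pi+o(1),\qquad \max_j\Delta_{jj}=o(1).
\end{equation}

\emph{Contraction.} Under $\mathsf K(s,\cdot)$, let $\zeta_i$ be output spin $i$, centered and scaled to unit variance. The density of $\mathsf K(s^{(j)},\cdot)$ with respect to $\mathsf K(s,\cdot)$ is $1+u_j=\prod_i(1+B_{ij}\zeta_i)$. The $u_j$ are centered, with covariance matrix $\prod_i(1+B_{ij}B_{ik})-1$.

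Expand the product. In the positive semidefinite order this matrix is at most $\sum_{r\ge1}\Delta^{\circ r}/r!$, where $\Delta^{\circ r}$ is the entrywise power. Schur's inequality $\|\Delta^{\circ r}\|\le\|\Delta\|(\max_j\Delta_{jj})^{r-1}$ then bounds its norm by $8/\pi+o(1)$.

For a function $\phi$ on the cube let $\Gamma\phi(s)=\frac14\sum_j(\phi(s^{(j)})-\phi(s))^2$. With moments taken under $\mathsf K(s,\cdot)$,
\[
\Gamma(\mathsf K\phi)(s)=\frac14\sum_j(\Ex\,\phi u_j)^2\le\Big(\frac2\pi+o(1)\Big)\operatorname{Var}\phi\le0.7\max\Gamma\phi .
\]
The last step is the Efron--Stein inequality. If $|\phi|\le1$, then $\Gamma\phi\le N$. After the last $T-T_1$ kernels have been applied to $\phi$, its oscillation over the cube is thus at most $2N(0.7^{10\omega}N)^{1/2}=o(1)$. So the modified chain forgets its state at time $T_1$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-upper}(a)}

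Let $m$ be the largest even integer not exceeding $N/\omega^2$. For an $m$-tuple $\mathbf s$ of vectors in $\{\pm1\}^N$, let $Z_l(\mathbf s)$ be the expected product of the $m$ outputs at layer $L$ when the tuple at layer $l$ is $\mathbf s$. Group the entries of $\mathbf s$ into classes of vectors that are equal up to sign. Call $\mathbf s$ \emph{even} if all classes have even size. An even tuple stays even. Let $e_j(\mathbf s)$ be the probability that the tuple is even after $jT$ layers. We claim that
\begin{equation}
|Z_l(\mathbf s)|\le e_j(\mathbf s)+2^{-j}\qquad\text{whenever }l+jT\le L.
\label{eq-killing}
\end{equation}

This is trivial if $j=0$ or if $\mathbf s$ is even. Otherwise pick a class of odd size, and let $\iota$ be the map that negates the entries with those indices. Then $Z_{l+T}\circ\iota=-Z_{l+T}$. Let $\nu$ be the law of the tuple after $T$ layers. Its image $\iota\nu$ is the law started from $\iota\mathbf s$. By Lemma~\ref{lem-forget}, applied to representatives of the classes, the measure $\min(\nu,\iota\nu)$ has mass at least $\frac12$. It is invariant under $\iota$, so $Z_{l+T}$ integrates to zero against it. Hence $Z_l(\mathbf s)=\int Z_{l+T}\,d\nu'$ for a measure $\nu'\le\nu$ of mass at most $\frac12$. By induction on $j$,
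\[
|Z_l(\mathbf s)|\le\int e_{j-1}\,d\nu+\tfrac12\,2^{-(j-1)}=e_j(\mathbf s)+2^{-j}.
\]

Now expand $\langle f_J,g\rangle^m$ as an average over $m$ independent uniform inputs. Use \eq{eq-killing} from layer $l+1$, with $j=\lfloor(L_0-1)/T\rfloor\ge cN\omega^2$. If the tuple is even at some layer up to $L_1$, it can be split into $m/2$ pairs that are merged at layer $L_1$. For given $J$ this has probability at most $(m\kappa(J))^{m/2}$, which is at most $e^{-N\omega^2/3}$ outside $\cC$. Therefore
\[
\Ex\big[\langle f_J,g\rangle^m\mid J_{\le l}\big]\le P(\cC\mid J_{\le l})+e^{-cN\omega^2}.
\]
Markov's inequality and $N^{2m}\le e^{2N/\omega}$ give \eq{eq-reduction}. \qed

\section{The cost of condensation}
\label{app-cost}

\subsection{A pruned sample of inputs}

Let $k$ be the largest even integer not exceeding $N/\omega^5$. Draw $k$ independent uniform inputs, independently of $J$. In this appendix $P$ includes their randomness, and $\cF_l$ is generated by these inputs and $J_{\le l}$. Let $\cM$ be the event that inputs $2j-1$ and $2j$ are merged at layer $L_1$ for all $j\le k/2$. Then
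\begin{equation}
P(\cM\mid J)=\kappa(J)^{k/2}\ge e^{-N/\omega}\qquad\text{on }\cC .
\label{eq-probe}
\end{equation}

We follow the top eigenvalue of the overlap matrix of the sample. Small merged clusters do not decay, and they would spoil the contraction by $2/\pi$, so we remove them as they appear. Put $\eta=1/\omega$ and $U_{-1}=\{1,\dots,k\}$. At each layer $l\ge0$ choose, by a fixed rule, a maximal family of disjoint pairs in $U_{l-1}$ whose overlaps exceed $\eta$ in modulus. Let $n_l$ be the number of these pairs, and delete them to obtain $U_l$. All overlaps between distinct members of $U_l$ are then at most $\eta$ in modulus. With $G_l[U_l]$ the restriction of $G_l$ to $U_l$, define
\begin{equation}
\lambda_l=\frac1N\max\big(\omega,\|G_l[U_l]\|\big)\le1,\qquad \sigma=\min\{l\ge0:\lambda_l\ge\omega^{-9}\}.
\end{equation}
The norm bound for sign matrices gives $P(\lambda_0>\omega^2/D)\le e^{-cN\omega^2}$. Hence, for fixed $p>0$,
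\begin{equation}
\Ex\lambda_0^{pN}\le e^{-pE+o(E)}.
\label{eq-initial}
\end{equation}

\begin{lemma}
\label{lem-prune}
$P(\cM,\ \sigma>L_1)\le e^{-cN\omega^2}$.
\end{lemma}

\begin{proof}
On $\cM$ each of the $k/2$ merged pairs has lost a member, so $\sum_{l=0}^{L_1}n_l\ge k/4$. Hoeffding's inequality gives $P(n_0\ge j)\le(2k^2e^{-\eta^2D/2})^j$. For $j\ge k/8$ this is at most $e^{-N\omega^2}$, since $D$ exceeds every fixed power of $\omega$.

Let $l\ge1$ and suppose $\sigma\ge l$, so that $\|G_{l-1}[U_{l-1}]\|\le N\omega^{-9}$. Fix $j$ disjoint pairs $\{\mu_e,\nu_e\}$ in $U_{l-1}$ and signs $\chi_e$. One perceptron of layer $l$ contributes $X=\sum_e\chi_e\sgn h_{\mu_e}\sgn h_{\nu_e}$ to $N$ times the signed sum of their overlaps. By \eq{eq-arcsin}, $\Ex X\le\frac23j\eta$.

Apply \eq{eq-holder} with the pairs as blocks and $\Lambda=2N\omega^{-9}$. Together with Hoeffding's lemma it gives $\Ex e^{z(X-\Ex X)}\le e^{j\Lambda z^2/2}$. So the mean of $N$ independent copies of $X$ exceeds $j\eta$ with probability at most $e^{-Nj\eta^2/18\Lambda}=e^{-j\omega^7/36}$. There are at most $(2k^2)^j$ choices of pairs and signs. With $\beta=\omega^7/80$ we obtain $P(n_l\ge j\mid\cF_{l-1})\le e^{-2\beta j}$ on $\{\sigma\ge l\}$, and therefore
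\[
\Ex\exp\Big(\beta\sum_{l=1}^{L_1}n_l\mathbf 1_{\sigma\ge l}\Big)\le(1+2e^{-\beta})^{L_1}\le2 .
\]
The sum reaches $k/8$ with probability at most $2e^{-\beta k/8}\le e^{-cN\omega^2}$.
\end{proof}

\subsection{One layer}

\begin{lemma}
\label{lem-step}
For fixed $p\in(0,0.8]$, uniformly in $l$ and in the past,
\begin{equation}
\Ex\big[\lambda_{l+1}^{pN}\mid\cF_l\big]\le e^{N\psi(p)+o(N)}\lambda_l^{pN}+(\omega/N)^{pN}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=G_l[U_l]$, $G'=G_{l+1}[U_l]$ and $\Lambda=N\lambda_l$. Since $U_{l+1}\subset U_l$, it suffices to show that $\Ex(\|G'\|/\Lambda)^{pN}\le e^{N\psi(p)+o(N)}$. For a unit vector $u$ we have $u^{\mathsf T}G'u/\Lambda=N^{-1}\sum_iY_i^2$, where the $Y_i$ are independent copies of
\[
Y=\Lambda^{-1/2}\,u\cdot\sgn h,\qquad h\sim\cN(0,G).
\]
We need two properties of $Y$.

First, \eq{eq-holder} with blocks of size one gives $\Ex e^{zY}\le\prod_\mu\cosh(\sqrt\Lambda\,zu_\mu)^{1/\Lambda}\le e^{z^2/2}$. Hence $\Ex e^{a'Y^2}\le(1-2a')^{-1/2}$ for $0<a'<\frac12$.

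Second, $Y$ is close to $\tilde Y=\sqrt{2/(\pi\Lambda)}\,u\cdot h$, a centered Gaussian of variance at most $2/\pi$. Indeed $\sum_\nu G_{\mu\nu}^2=(G^2)_{\mu\mu}\le\Lambda$, so by \eq{eq-arcsin}
\[
\Ex(Y-\tilde Y)^2=\frac2{\pi\Lambda}\sum_{\mu,\nu}u_\mu u_\nu(\arcsin G_{\mu\nu}-G_{\mu\nu})
\le\frac1\Lambda\max_\mu\sum_\nu|G_{\mu\nu}|^3\le\frac{1+\eta\Lambda}\Lambda\le\frac2\omega .
\]

Take $a=\pi p/(2+4p)$, which is less than $\frac12$ for $p\le0.8$. By the first property, $\Ex(e^{aY^2}-R)_+\to0$ uniformly as $R\to\infty$. The function $\min(e^{ay^2},R)$ is Lipschitz, so the second property gives
\[
\Ex e^{aY^2}\le(1-4a/\pi)^{-1/2}+o(1)=\sqrt{1+2p}+o(1),
\]
uniformly in $u$ and $G$. Using $y^p\le(p/ea)^pe^{ay}$ for $y\ge0$, we get
\[
\Ex\big(u^{\mathsf T}G'u/\Lambda\big)^{pN}\le\Big[\Big(\frac{2(1+2p)}{\pi e}\Big)^p\big(\sqrt{1+2p}+o(1)\big)\Big]^N=e^{N\psi(p)+o(N)}.
\]
Finally, $\|G'\|\le(1-2/\omega)^{-1}\max_uu^{\mathsf T}G'u$, where $u$ runs over a $1/\omega$-net of the sphere with at most $(3\omega)^k=e^{o(N)}$ points.
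\end{proof}

\subsection{Proof of Proposition~\ref{prop-upper}(b)}

Fix $p\in(0,\theta)$, so that $\psi(p)<0$. Iterating Lemma~\ref{lem-step} gives $\Ex[\lambda_n^{pN}\mid\cF_l]\le\lambda_l^{pN}+2(\omega/N)^{pN}\le3\lambda_l^{pN}$ for all $n\ge l$. By Markov's inequality and a union bound over $n$,
\begin{equation}
P(l\le\sigma\le L_1\mid\cF_l)\le3(L_1+1)(\omega^9\lambda_l)^{pN}=e^{o(E)}\lambda_l^{pN}.
\label{eq-hit}
\end{equation}
Take $l=0$. With \eq{eq-initial} and Lemma~\ref{lem-prune} this gives $P(\cM)\le e^{-pE+o(E)}$. By \eq{eq-probe}, $P(\cC)\le e^{N/\omega}P(\cM)$. Let $p\uparrow\theta$. \qed

\subsection{Proof of Proposition~\ref{prop-path}}
\label{app-path}

Let $\delta\ge0$ be small, and let $n=s\xi$ be an integer with $0\le s\le1$. We have $\xi\psi'(\theta)=\ln D$ and $\psi(\theta\pm\delta)\le\psi'(\theta)(\pm\delta+C\delta^2)$. Iterating Lemma~\ref{lem-step} from \eq{eq-initial} therefore gives
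\begin{equation}
\Ex\lambda_n^{(\theta\pm\delta)N}\le\exp\big\{E\,[-\theta\mp\delta(1-s)+C\delta^2+o(1)]\big\}.
\label{eq-moments}
\end{equation}
The additive terms of the lemma are negligible here, because $N\ge D^6$ implies $(\omega/N)^{pN}\le e^{-5pE}$. Define
\[
\cB=\{D^{\tau-1-\varepsilon}\le\lambda_l\le D^{\tau-1+\varepsilon}\},\qquad \cB'=\cB\cap\{l\le\sigma\le L_1\}.
\]
By \eq{eq-moments} with $\delta=0$, and by \eq{eq-hit} with $p$ close to $\theta$,
\begin{equation}
P(\cB)\le e^{-\theta(\tau-2\varepsilon)E},\qquad P(\cB'\mid J_{\le l})\le e^{-\theta(1-\tau-2\varepsilon)E}.
\label{eq-B}
\end{equation}

All other paths are more expensive. Summing \eq{eq-moments} with the upper sign over $n<l$ gives
\[
P(\sigma<l)\le\exp\{E[-\theta-\delta(1-\tau)+C\delta^2+o(1)]\}.
\]
Next use \eq{eq-hit} with $p=\theta-\delta^2$. Outside $\cB$ we have
\[
\lambda_l^{pN}\le\lambda_l^{(\theta+\delta)N}e^{(1-\tau-\varepsilon)(\delta+\delta^2)E}+\lambda_l^{(\theta-\delta)N}e^{-(1-\tau+\varepsilon)(\delta-\delta^2)E}.
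\]
By \eq{eq-moments}, both terms have mean at most $\exp\{E[-\theta-\varepsilon\delta+C\delta^2+o(1)]\}$. Choosing $\delta>0$ small and using Lemma~\ref{lem-prune}, we conclude that $P(\cM\setminus\cB')\le e^{-(\theta+c)E}$.

It remains to pass to an event that involves only the weights. Set
\[
X=e^{-\theta(1-\tau-3\varepsilon)E},\qquad Y=e^{3N/\omega}P(\cM\setminus\cB'\mid J_{\le l})+e^{-cN\omega^2},
\]
where the last term is the one in \eq{eq-reduction}. Then $\Ex Y\le e^{-(\theta+c)E}$. Equations~(\ref{eq-reduction}), (\ref{eq-probe}) and (\ref{eq-B}) give $P(\cG\mid J_{\le l})\le X+Y$. Let
\[
\cA=\{Y\le X\}\cap\{P(\cB\mid J_{\le l})\ge\tfrac12e^{-N/\omega}\}.
\]
Then $P(\cA)\le2e^{N/\omega}P(\cB)$, and $P(\cG\mid J_{\le l})\le2X$ on $\cA$. These are the first two claims.

For the third it suffices to show that $P(\cG\mid J_{\le l})\le2Y$ outside $\cA$. This is clear if $Y>X$. Suppose instead that $P(\cB\mid J_{\le l})<\frac12e^{-N/\omega}$. Since $\cB$ does not involve the later layers, \eq{eq-probe} gives $P(\cM\setminus\cB'\mid J)\ge\frac12e^{-N/\omega}$ on $\cC$. So $P(\cC\mid J_{\le l})\le2e^{N/\omega}P(\cM\setminus\cB'\mid J_{\le l})$, and \eq{eq-reduction} gives the bound $2Y$. \qed

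\section{Students that compute the teacher}
\label{app-construction}

We prove Proposition~\ref{prop-lower}. Since $f_J$ and $f_*$ are odd, it suffices to make them agree on $\cX$. We first bring the network to a state in which
\begin{equation}
S_l(x)=(x,1,\dots,1)\qquad\text{for all }x\in\cX .
\label{eq-frozen}
\end{equation}
To this end we define a law $Q$ for the first layers, one layer at a time, such that \eq{eq-frozen} has $Q$-probability $1-o(1)$ and $\KL(Q\|P)\le\theta E+o(E)$. By \eq{eq-entropy}, its $P$-probability is then at least $e^{-\theta E-o(E)}$. Each of the $O(\ln D)$ steps below fails with probability at most $e^{-cD}$. After a failure $Q$ follows $P$.

A unit vector $r$ is a \emph{carrier of strength} $a$ for a layer if $r\cdot v(x)\ge a$ on $\cX$. The layer has \emph{margin} $\gamma$ if there are unit vectors $r_1,\dots,r_D$ with $x_j\,r_j\cdot v(x)\ge\gamma$ on $\cX$. At the input we take $r=e_1$, $r_j=e_j$ and $a=\gamma=D^{-1/2}$.

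\subsection{Transport of linear features}

The next lemma rests on the identity behind one-bit compressed sensing \cite{pv}.

\begin{lemma}
\label{lem-transport}
Suppose that $n$ perceptrons of a layer have independent $\cN(0,\Sigma)$ weight vectors, where $n/D\to\infty$. Let $v(x)$ and $v'(x)$ be the normalized input and output of the layer, and fix $D+1$ unit vectors. With probability at least $1-e^{-D}$, for each of these vectors $u$ there is a unit vector $u'$ such that, for all $x\in\cX$,
\begin{equation}
u'\cdot v'=\sqrt{\frac nN}\left[\sqrt{\frac2\pi}\,\frac{u\cdot v}{\sqrt{(u^{\mathsf T}\Sigma^{-1}u)(v^{\mathsf T}\Sigma v)}}+O\Big(\sqrt{D/n}\Big)\right].
\end{equation}
\end{lemma}

\begin{proof}
For the $n$ weight vectors $w_i$ put $g_i=w_i^{\mathsf T}\Sigma^{-1}u/\sqrt{u^{\mathsf T}\Sigma^{-1}u}$. These are independent standard Gaussians. Put $g_i=0$ for the other perceptrons, and $u'=g/|g|$. By \eq{eq-arcsin}, the mean of $g_i\sgn(w_i\cdot v)$ is the first term in the bracket. These variables are sub-Gaussian with an absolute constant. A union bound over $u$ and $x$ shows that their averages deviate from the mean by $O(\sqrt{D/n})$, and that $|g|=\sqrt n\,(1+O(\sqrt{D/n}))$.
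\end{proof}

\subsection{Amplification}

Draw all $N$ rows of a layer from $\cN(0,\Sigma)$ with $\Sigma=I+(t-1)rr^{\mathsf T}$, where $r$ is the current carrier. By \eq{eq-identities} the relative entropy of the layer is $N\theta\ln(2t/\pi)$. Lemma~\ref{lem-transport} gives a new carrier with
\[
r'\cdot v'=F(r\cdot v)+O(D^{-5/2}),\qquad F(a)=\sqrt{\frac{2t}\pi}\,\frac a{\sqrt{1+(t-1)a^2}} .
\]
Let $a_0=D^{-1/2}$ and $a_{l+1}=F(a_l)$. Stop at the first layer $l_*$ with $a_{l_*}\ge a_*:=(\ln\omega/\ln D)^{1/4}$. Since $a_*\to0$ and $a_*=D^{-o(1)}$, we have $l_*=(1+o(1))\xi$. The total relative entropy of these layers is $\theta E+o(E)$.

The function $F$ is increasing and $F(a)/a$ is decreasing, so $F$ does not enlarge relative errors. Each layer adds a relative error $O(D^{-2})$. Thus $r\cdot v_l(x)=(1+o(1))a_l$ for all $l\le l_*$, uniformly on $\cX$. In particular $v^{\mathsf T}\Sigma v=1+o(1)$. Since $r_j^{\mathsf T}\Sigma^{-1}r_j\le1$, the lemma shows that a margin $\gamma\ge D^{-2}$ becomes at least $0.79\gamma$ in the next layer. The margin at layer $l_*$ is therefore at least $D^{-1/2}\,0.79^{3\ln D}\ge D^{-5/4}$.

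\subsection{Freezing}

To \emph{pin} a perceptron at level $b\ge1$ means to condition its weight vector on $w\cdot r\ge b$, where $r$ is the current carrier. The relative entropy of this is at most $Cb^2$. If the carrier has strength $a$, a pinned perceptron outputs $-1$ on a given $x\in\cX$ with probability at most
\begin{equation}
\exp\Big(-\frac{b^2a^2}{2(1-a^2)}\Big).
\label{eq-pin}
\end{equation}
We use three layers. In the first two we leave $n$ perceptrons standard Gaussian, pin the others, and take $(1,\dots,1)/\sqrt N$ as the new carrier. By Hoeffding's inequality, for all $x\in\cX$ the fraction of spins equal to $-1$ is at most $n/N+\sqrt{D/N}$ plus the bound in \eq{eq-pin}. By Lemma~\ref{lem-transport} the new margin is at least $\frac12\sqrt{n/N}\,\gamma$, provided $\sqrt{D/n}=o(\gamma)$. This holds in both layers because $N\ge D^6$.
\begin{enumerate}
\item Take $n=\lceil N/\omega^2\rceil$ and $b^2=16\ln\omega/a_*^2=o(\ln D)$. The carrier has strength $a_*/2$, so the bound in \eq{eq-pin} is at most $\omega^{-2}$. The fraction of negative spins is at most $3\omega^{-2}$, and the new carrier has $1-a^2\le12\omega^{-2}$. The cost is $o(E)$.
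\item Take $n=\lceil N/(D\omega)\rceil$ and $b=1$. The bound in \eq{eq-pin} is at most $e^{-\omega^2/25}$. The fraction of negative spins is at most $2/(D\omega)$, and the new carrier has $1-a^2\le8/(D\omega)$. The margin is now at least $D^{-7/4}/(4\omega^{3/2})\ge\gamma:=D^{-9/5}$. The cost is $O(N)$.
\item Pin perceptrons $D+1,\dots,N$ at level $1$, and draw perceptron $j\le D$ from $\cN(2\sqrt D\,r_j/\gamma,I)$. On a given $x\in\cX$, a pinned perceptron outputs $-1$ with probability at most $e^{-D\omega/17}$. Perceptron $j$ fails to output $x_j$ with probability at most $e^{-2D}$. A union bound gives \eq{eq-frozen}. The cost is $O(N)+2D^2/\gamma^2=O(N)$.
\end{enumerate}
This completes the construction of $Q$. The remaining layers are estimated directly under $P$.

\subsection{Computation in the frozen network}

Suppose that the state of a layer on $\cX$ is $(z(x),y)$, where $z(x)\in\{\pm1\}^K$ is a layer of the teacher, padded with constants, and $y$ does not depend on $x$. Equation~(\ref{eq-frozen}) has this form. A perceptron of the next layer computes $\sgn(w\cdot z+b)$, with independent $w\sim\cN(0,I_K)$ and $b\sim\cN(0,N-K)$.

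This function is constant if $|b|>\sum_j|w_j|$, which has probability at least $1-K/\sqrt N$. It equals a prescribed threshold function with probability at least $N^{-1/2}e^{-CK^2\ln K}$. To see this, divide the integer weights and bias of that function by their bound $W=e^{CK\ln K}$, and require each coordinate of $(w,b)$ to lie within $1/(2(K+1)W)$ of the result.

We ask the first $K$ perceptrons to reproduce the next layer of the teacher, and the others to be constant. Since $K\le N^{1/5}$, this has probability at least
\[
\exp\big(-CK^3\ln K-K\omega-2K\sqrt N\big)\ge e^{-3K\sqrt N}.
\]
By \eq{eq-narrow}, all $L_*$ layers are reproduced with probability at least $e^{-3N}$. After that, every $x\in\cX$ is in one of two states, according to its label. The two states differ in one spin.

\subsection{The remaining layers}

We have used $l_*+3+L_*<L$ layers. Let $d_l$ be the fraction of spins on which the two states differ at a later layer $l$, starting from $1/N$. Then $Nd_{l+1}$ is binomial with success probability $\pi^{-1}\arccos(1-2d_l)\ge\min(d_l,\frac12)$.

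Put $\phi(d)=2^{-N}d$ for $d<1$, and $\phi(1)=1$. Then $\phi(d_l)$ is a submartingale. Indeed, for $d_l\le\frac12$ the mean of $d_{l+1}$ is at least $d_l$. For $\frac12<d_l<1$ we have $d_{l+1}=1$ with probability at least $2^{-N}$. The value $1$ is absorbing. Since $\phi(d)\le d$, it follows that $\Ex d_L\ge2^{-N}/N$, whatever the value of $L$.

The output perceptron gives the two states opposite signs with probability $\Ex d_L$. By symmetry, half of this probability corresponds to the correct labels. Multiplying the three estimates,
\[
P(f_J=f_*)\ge e^{-\theta E-o(E)}\cdot e^{-3N}\cdot\frac{2^{-N}}{2N}=e^{-\theta E-o(E)}.
\]
This proves Proposition~\ref{prop-lower}. \qed

\end{document}
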